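\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\title{On the turning point of tails of strictly $\alpha$-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a non-constant strictly $\alpha$-stable random variable with $\alpha\in(0,2)$ and $\rho=\P(X>0)>0$. We prove that the log-log plot of its right tail has exactly one inflection point if $1/2<\alpha\rho<1$ and is concave otherwise. For $\alpha$ close to $2$ this point marks the passage from Gaussian to Pareto decay, and we find its asymptotic position for every fixed skewness $\beta>-1$. We also determine the shape of the log-log plot of the density, which proves a conjecture of T.~Simon on the bimodality of powers of positive stable variables.
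\end{abstract}

\section{Introduction}

A real random variable $X$ is strictly $\alpha$-stable if, for every $n$, the sum of $n$ independent copies of $X$ has the law of $n^{1/\alpha}X$. We take $\alpha\in(0,2)$ and exclude constants. The classical facts used below can be found in \cite{Zolotarev}. After multiplying $X$ by a positive number we may assume that
\begin{equation}\label{char}
\E\exp(itX)=\exp\left(-|t|^{\alpha}e^{-i\omega\sgn t}\right),\qquad \omega=\pi\alpha\left(\rho-\tfrac12\right),
\end{equation}
where $\rho=\P(X>0)$. The parameter $\rho$ ranges over $[0,1]$ if $\alpha<1$, over $(0,1)$ if $\alpha=1$ and over $[1-1/\alpha,1/\alpha]$ if $\alpha>1$. For $\alpha\neq1$ it is related to the usual skewness parameter $\beta$ by $\tan\omega=\beta\tan(\pi\alpha/2)$. The symmetric case is $\rho=1/2$. In the totally asymmetric case $\beta=1$ we have $\rho=1$ for $\alpha<1$ and $\rho=1-1/\alpha$ for $\alpha>1$. Replacing $X$ by $-X$ changes $\rho$ into $1-\rho$, so we consider only right tails and assume throughout that $\rho>0$.

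The density $f$ of $X$ is positive on $(0,\infty)$. If $\alpha\rho<1$, then
\begin{equation}\label{pareto}
\lim_{y\to\infty}y^{\alpha}\P(X>y)=K_{\alpha,\rho}:=\frac{\Gamma(\alpha)\sin(\pi\alpha\rho)}{\pi},
\end{equation}
while for $\alpha\rho=1$ the tail decays faster than any power. Bednorz, {\L}ochowski and Martynek \cite{BLM} estimated the symmetric and totally asymmetric tails for moderate $y$, with universal constants. They normalise the L\'evy density to be $x^{-1-\alpha}$ for $x>0$. For $\alpha$ close to $2$ their bounds consist of a Gaussian term and a Pareto term, and the second one takes over at a level of order
\begin{equation}\label{blm}
\sqrt{\frac{1}{2-\alpha}\log\frac{1}{2-\alpha}}.
\end{equation}
Bounds of this kind cannot tell whether the tail itself changes its character once or several times. We ask whether it has a single, exactly defined turning point, and for which parameters.

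A Pareto tail is a straight line on a log-log plot and a Gaussian tail is a concave curve, so it is natural to look at slopes. For $y>0$ define the \emph{local exponents}
\[
h_0(y)=-1-\frac{yf'(y)}{f(y)},\qquad h_1(y)=\frac{yf(y)}{\P(X>y)},
\]
\[
h_2(y)=\frac{1}{\E\left(\log(X/y)\mid X>y\right)}.
\]
For a Pareto distribution of index $\alpha$ all three are equal to $\alpha$. The slope of the log-log plot is $-1-h_0$ for the density and $-h_1$ for the tail, and $h_2(y)$ is the large sample limit of Hill's estimator of the index with threshold $y$.

We show that there are only two possibilities (Theorem \ref{tail}). If $1/2<\alpha\rho<1$, then $h_1$ increases from $0$ to a maximum larger than $\alpha$ and afterwards decreases to $\alpha$. In all other cases $h_1$ is increasing. The same holds for $h_2$. Thus a symmetric tail has a turning point exactly when $\alpha\in(1,2)$, and the right tail with $\beta=1$ has one exactly when $\alpha\in(\frac12,1)\cup(\frac32,2)$. As $\alpha\to2$ with $\beta>-1$ fixed, the probability of exceeding the turning point is asymptotic to $(1+\beta)(2-\alpha)/8$, and in the normalisation of \cite{BLM} the point is asymptotic to $2/\sqrt{1+\beta}$ times (\ref{blm}); see Theorem \ref{two} and Remark \ref{norm}. The result on tails is deduced from a description of all intervals of monotonicity of $h_0$ (Theorem \ref{density}). It concerns strictly stable laws only, and it can fail after a shift (Remark \ref{shift}).

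That the apparent index of a stable sample may be much larger than $\alpha$ is well known from numerical work, see McCulloch \cite{McCulloch}, Fofack and Nolan \cite{FN} and Weron \cite{Weron}. Approximations of stable densities near $\alpha=2$ by a Gaussian term plus a power are due to Nagaev and Shkol'nik \cite{NS} and Matsui \cite{Matsui}; for recent estimates in the isotropic case see \cite{LRW}. Exact results on shape include unimodality \cite{Yamazato} and Kwa\'snicki's theorem \cite{Kwasnicki} that $f^{(n)}$ has exactly $n$ changes of sign. These concern the linear scale.

The closest results are those of Simon on positive stable variables, that is on the case $\rho=1$. In \cite{SimonMSU} he proved that $\log X$ has a log-concave density if and only if $\alpha\le1/2$. In \cite{SimonPower} he described the powers $X^r$ which are unimodal. In our terms, he showed that $h_0$ crosses each level below $\alpha$ once, and he estimated $R(\alpha)=\sup h_0$. The number of crossings of the levels between $\alpha$ and $R(\alpha)$ was left open. He conjectured that the corresponding powers are bimodal, and he asked about powers of two-sided stable variables conditioned to be positive. Corollary \ref{powers} settles both questions, and we know of no earlier solution. The main new step is to show that the density of the trigonometric factor in the Kanter--Zolotarev representation is governed by a cubic differential equation in the complex plane. This reduces the problem to a few polynomial inequalities.

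\section{Methods}

For a positive differentiable function $p$ on $\R$ we call $-p'/p$ the \emph{score} of $p$. A function $s$ is \emph{quasi-concave} if $s(t_2)\ge\min(s(t_1),s(t_3))$ whenever $t_1<t_2<t_3$. Equivalently, all sets $\{s>c\}$ are intervals, possibly empty. This property is preserved by pointwise limits. We write $s_+=\max(s,0)$. Random variables which appear in one sum or product are independent.

For $a\in(0,1]$ let $Z_a$ be the positive variable with $\E\exp(-uZ_a)=\exp(-u^a)$, $u\ge0$. In particular $Z_1=1$. For $(a,b)\in D=(0,1]^2\setminus\{(1,1)\}$ put
\[
V_{a,b}=\log Z_a-\log Z_b',
\]
where $Z_b'$ is a copy of $Z_b$. Since $\E Z_a^z=\Gamma(1-z/a)/\Gamma(1-z)$, we have
\begin{equation}\label{mellin}
\E\exp(zV_{a,b})=\Gamma\left(1-\frac za\right)\Gamma\left(1+\frac zb\right)\frac{\sin\pi z}{\pi z},\qquad -b<\re z<a.
\end{equation}
Let $X^+$ denote $X$ conditioned to be positive. Zolotarev's factorisation \cite[Chapter 3]{Zolotarev} states that
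\begin{equation}\label{factor}
\log X^+\eqd\rho\,V_{\alpha\rho,\rho}.
\end{equation}
We denote the density of $V_{a,b}$ by $p_{a,b}$ and its score by $s_{a,b}$. By (\ref{factor}), for $y=e^{\rho t}$,
\begin{equation}\label{dictionary}
p_{\alpha\rho,\rho}(t)=yf(y),\qquad s_{\alpha\rho,\rho}(t)=\rho\,h_0(y).
\end{equation}
Not every pair in $D$ is of the form $(\alpha\rho,\rho)$. We use all of them because of the symmetry
\begin{equation}\label{dual}
s_{b,a}(t)=-s_{a,b}(-t),
\end{equation}
which allows us to study only the positive part of the score. The first lemma collects classical properties in the form in which we need them.

\begin{lem}\label{basic}
The density $p_{a,b}$ is positive and real analytic on $\R$, and $p_{a,b}(t)$, $p_{a,b}'(t)$ depend continuously on $(a,b)\in D$. For every $N\ge1$,
\begin{equation}\label{expansion}
p_{a,b}(t)=\sum_{n=1}^{N}c_ne^{-nat}+O\left(e^{-(N+1/2)at}\right)
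\end{equation}
uniformly in $t\in\R$ and locally uniformly in $(a,b)\in D$, where
\[
c_n=\frac{(-1)^{n-1}}{\pi\,n!}\,\Gamma\left(1+\frac{na}{b}\right)\sin(\pi na).
\]
\end{lem}
\begin{proof}
Positivity holds because $Z_a$ has a positive density on $(0,\infty)$ for $a<1$. By Stirling's formula, the right-hand side of (\ref{mellin}) is bounded in each vertical strip, for $|\im z|\ge1$, by
\[
C|\im z|^{C}\exp\left(-\frac{\pi}{2}\left(\frac1a+\frac1b-2\right)|\im z|\right),
\]
with $C$ locally uniform in $(a,b)$. Fourier inversion gives analyticity and continuity. To obtain (\ref{expansion}), move the line of integration from $\re z=0$ to $\re z=(N+1/2)a$ and collect the residues at $a,2a,\dots,Na$.
\end{proof}

Next we separate an exponential variable from $V_{a,b}$. The formula is due to Kanter \cite{Kanter} for $b=1$, and to Zolotarev \cite{Zolotarev} and Chambers, Mallows and Stuck \cite{CMS} for general stable laws.

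\begin{lem}\label{repr}
Let $(a,b)\in D$ and $\alpha=a/b\neq1$. For $\theta\in(0,\pi b)$ put $B=\alpha(\pi b-\theta)$ and
\[
W(\theta)=\alpha\log\sin B-\log\sin\theta+(1-\alpha)\log\sin(\theta+B).
\]
If $\Theta$ is uniform on $(0,\pi b)$ and $\mathcal E$ is standard exponential, then
\begin{equation}\label{kanter}
aV_{a,b}\eqd W(\Theta)+(\alpha-1)\log\mathcal E.
\end{equation}
\end{lem}
\begin{proof}
Let first $\alpha<1$ and take $\rho=b$. The representation of \cite{CMS} reads
\[
X\eqd\frac{\sin(\alpha(\pi\rho-U))}{(\sin U)^{1/\alpha}}\left(\frac{\sin(U+\alpha(\pi\rho-U))}{\mathcal E}\right)^{(1-\alpha)/\alpha},
\]
with $U$ uniform on $(0,\pi)$. The right-hand side is positive exactly when $U<\pi\rho$, so (\ref{kanter}) follows from (\ref{factor}). If $\alpha>1$, apply this to the pair $(b,a)$ and multiply by $-\alpha$. The angles $\theta$ and $B$ exchange their roles and we get (\ref{kanter}) again.
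\end{proof}

Adding the last term in (\ref{kanter}) creates no new oscillations of the score. This is an instance of the variation diminishing property of the Laplace transform \cite{Karlin}. We include the short proof.

\begin{lem}\label{smooth}
Let $Y$ have a positive $C^1$ density $q$ with $q'$ integrable, let $\mathcal G$ have a gamma distribution and let $\kappa\neq0$. Denote by $p$ the density of $Y+\kappa\log\mathcal G$. If $c\in\R$ and $\{-q'/q>c\}$ is an interval, then so is $\{-p'/p>c\}$.
\end{lem}
\begin{proof}
We may assume that $\mathcal G$ has scale $1$. The density of $\kappa\log\mathcal G$ is then proportional to $\exp(mt/\kappa-e^{t/\kappa})$ for some $m>0$, and $p'+cp$ is its convolution with $q'+cq$. Substitute $z=e^{t/\kappa}$ and $u=e^{-w/\kappa}$, where $w$ is the variable of integration. We see that $(p'+cp)(t)$ has the sign of
\[
L(z)=\int_0^{\infty}e^{-zu}\mu(u)\,du,
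\]
where $\mu(u)$ has the sign of $(q'+cq)(w)$ and the integral converges absolutely for all $z>0$. We have to show that $\{L<0\}$ is an interval. This is clear if $\mu\ge0$. Otherwise $\{\mu<0\}=(u_1,u_2)$ with $0\le u_1<u_2\le\infty$. Put
\[
L_1(z)=L'(z)+u_1L(z)=\int_0^\infty(u_1-u)e^{-zu}\mu(u)\,du.
\]
If $u_2=\infty$, then $L_1\ge0$. If $u_2<\infty$, then
\[
L_1'(z)+u_2L_1(z)=\int_0^\infty(u_1-u)(u_2-u)e^{-zu}\mu(u)\,du\ge0,
\]
so $e^{u_2z}L_1(z)$ is non-decreasing. In both cases $L_1$ never passes from positive to negative values. Hence $e^{u_1z}L(z)$ is monotone, or first non-increasing and then non-decreasing. The set where it is negative is therefore an interval.
\end{proof}

The passage from densities to tails uses a version of Glaser's criterion for hazard rates \cite{Glaser}.

\begin{lem}\label{glaser}
Let $p$ be a positive smooth function on $\R$, integrable at $+\infty$, whose score $s$ satisfies $\{s>0\}=(m,\infty)$ with $-\infty\le m<\infty$ and has a limit in $(0,\infty]$ at $+\infty$. Let $\tilde s=p/\Phi$ be the score of $\Phi(t)=\int_t^\infty p(u)\,du$, and assume that $\tilde s(-\infty)=0$. Then $\tilde s(+\infty)=s(+\infty)$ and the following hold.
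\begin{itemize}
\item[(i)] If $s$ is strictly increasing on $(m,\infty)$, then $\tilde s'>0$ on $\R$.
\item[(ii)] If $s$ is strictly increasing on $(m,t_0]$ and strictly decreasing on $[t_0,\infty)$ for some $t_0>m$, then there is $t_1\in(m,t_0)$ such that $\tilde s'>0$ on $(-\infty,t_1)$ and $\tilde s'<0$ on $(t_1,\infty)$. Moreover $\tilde s(t_1)<s(t_0)$.
\end{itemize}
\end{lem}
\begin{proof}
Since $p(t)=\int_t^\infty s(u)p(u)\,du$, the number $\tilde s(t)$ is a weighted average of $s$ over $(t,\infty)$. This gives the limit. We have $\tilde s'=\tilde s(\tilde s-s)$, so $\tilde s'$ has the sign of $F=\Phi\,(\tilde s-s)=p-s\Phi$. Clearly $F>0$ on $(-\infty,m]$. In case (i) the averaging gives $F>0$ also on $(m,\infty)$.

In case (ii) the averaging gives $F<0$ on $[t_0,\infty)$, and $F'=-s'\Phi$ shows that $F$ is strictly decreasing on $(m,t_0)$. The function $F$ is positive somewhere, because $\tilde s>0$ and $\tilde s(-\infty)=0$. Thus it has exactly one zero $t_1$, which lies in $(m,t_0)$, and $\tilde s(t_1)=s(t_1)<s(t_0)$.
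\end{proof}

Finally, we need the following result of Simon.

\begin{lem}[\cite{SimonMSU}]\label{msu}
For $a\le1/2$ the variable $\log Z_a$ has a log-concave density.
\end{lem}

\section{Results for fixed $\alpha$ and $\rho$}

\subsection{Densities}

We begin with the variable $W(\Theta)$. In the next two lemmas $a,b\in(0,1)$ and $\alpha=a/b\neq1$; here $\alpha$ may exceed $2$. Put $\lambda=\alpha(\alpha-1)$ and
\[
P(v)=v(1-\alpha v)\left(1-(\alpha-1)v\right)=v+(1-2\alpha)v^2+\lambda v^3.
\]

\begin{lem}\label{ode}
There is a solution $v(\tau)$, $\tau\in\R$, of the equation $\dot v=P(v)$ in the open lower half-plane such that $W(\Theta)$ has the density
\[
q(w)=-\frac{\im v(-w)}{\pi b}.
\]
It satisfies $v(\tau)\to0$ and $\arg v(\tau)\to-\pi a$ as $\tau\to-\infty$, and $v(\tau)\to1/\alpha$ as $\tau\to+\infty$.
\end{lem}
\begin{proof}
The sum $\theta+B$ lies between $\pi a$ and $\pi b$. Hence there is a triangle in the upper half-plane with base $[0,1]$ and with angles $\theta$ at $0$ and $B$ at $1$. Its third vertex $z=z(\theta)$ satisfies
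\[
z=\frac{\sin B}{\sin(\theta+B)}\,e^{i\theta},\qquad 1-z=\frac{\sin\theta}{\sin(\theta+B)}\,e^{-iB}.
\]
Since $\alpha\theta+B=\pi a$, it follows that
\begin{equation}\label{level}
\alpha\log z-\log(1-z)=W(\theta)+i\pi a.
\end{equation}
Put
\[
\zeta=\frac{z}{1-z}=\frac{\sin B}{\sin\theta}\,e^{i(\theta+B)},\qquad v=\frac{1}{\alpha+\zeta}.
\]
Then $\im\zeta>0$ and $\im v<0$. Differentiating (\ref{level}) in $\theta$ gives $z'/z=vW'$, and the imaginary part of this identity is $1=W'\im v$. Thus $W'<0$. Since $W(0+)=+\infty$ and $W(\pi b-)=-\infty$, we may use $\tau=-W(\theta)\in\R$ as a parameter. The density of $W(\Theta)$ at $W(\theta)$ equals $-1/(\pi bW')=-\im v/(\pi b)$.

Further, $\zeta'/\zeta=(1+\zeta)z'/z=(1+\zeta)vW'$. Therefore
\[
\frac{dv}{d\tau}=\frac{v^2\zeta'}{W'}=v\cdot v\zeta\cdot v(1+\zeta)=P(v),
\]
because $v\zeta=1-\alpha v$. Finally, $|\zeta|\to\infty$ and $\arg\zeta\to\pi a$ as $\theta\to0$, while $\zeta\to0$ as $\theta\to\pi b$.
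\end{proof}

The following lemma is the main step.

\begin{lem}\label{key}
If in addition $a>1/2$, then the score of $q$ is bounded and its positive part is quasi-concave.
\end{lem}
\begin{proof}
Write $v=\xi+i\eta$, so that $\eta<0$, and put
\[
g=\tfrac12P''(\xi)=1-2\alpha+3\lambda\xi,\qquad S=P'(\xi)-\lambda\eta^2.
\]
Expanding $P$ around $\xi$ we write the equation $\dot v=P(v)$ as
\begin{equation}\label{system}
\dot\xi=P(\xi)-g\eta^2,\qquad\dot\eta=\eta S.
\end{equation}
By the second equation $S(\tau)$ is the score of $q$ at $-\tau$. It is bounded since $v$ is. We also have
\begin{equation}\label{Sdot}
\dot g=3\lambda\dot\xi,\qquad\dot S=2g\dot\xi-2\lambda\eta^2S.
\end{equation}
Let $\Delta=\alpha^2-\alpha+1$ and $Q=(1-2\alpha)(2-\alpha)(1+\alpha)$. Direct expansion gives
\begin{equation}\label{ident}
g^2-3\lambda^2\eta^2=\Delta+3\lambda S,\qquad 27\lambda^2P(\xi)=g^3-3\Delta g+Q,
\end{equation}
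and $4\Delta^3-Q^2=27\lambda^2$. In particular $|Q|<2\Delta^{3/2}$.

\smallskip
\noindent\emph{Step 1: if $S=0$, then $\dot S<0$.}
At such a point $3\lambda^2\eta^2=g^2-\Delta$ by (\ref{ident}), so $g^2>\Delta$. From (\ref{system}) and (\ref{ident}),
\[
27\lambda^2\dot\xi=g^3-3\Delta g+Q-9g(g^2-\Delta)=-8g^3+6\Delta g+Q.
\]
Consequently
\[
\tfrac{27}{2}\lambda^2\dot S=-8g^4+6\Delta g^2+Qg<-8g^4+6g^4+2g^4=0.
\]

\smallskip
\noindent\emph{Step 2: if $\alpha<1$, then for all $\tau$}
\begin{equation}\label{barrier}
g<0\qquad\text{and}\qquad\dot\xi<-2g\eta^2.
\end{equation}
Here $1/2<a<\alpha<1$, so $\lambda<0$ and $Q<0$. At a zero of $g$ we have $\dot g=3\lambda P(\xi)=Q/(9\lambda)>0$. Hence $g$ would stay positive after any zero. But $g\to\alpha-2<0$ as $\tau\to+\infty$, so $g<0$ everywhere.

Now consider
\[
H=-2g\eta^2-\dot\xi=-g\eta^2-P(\xi).
\]
As $\tau\to-\infty$ we have $v\to0$ and $\arg v\to-\pi a$. Since $a>1/2$, both $\xi$ and $P(\xi)$ are negative for all sufficiently negative $\tau$, and there $H>0$. At a zero of $H$ we have $\dot\xi=-2g\eta^2>0$, and so
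\[
\dot H=-3\lambda\dot\xi\eta^2-2g\eta^2S-P'(\xi)\dot\xi=\dot\xi\left(-3\lambda\eta^2+S-P'(\xi)\right)=-4\lambda\eta^2\dot\xi>0.
\]
Thus $H$ cannot have a first zero. This proves (\ref{barrier}).

\smallskip
\noindent\emph{Step 3: if $S>0$ and $\dot S=0$, then $\ddot S<0$.}
At such a point (\ref{Sdot}) gives
\begin{equation}\label{crit}
g\dot\xi=\lambda\eta^2S,
\end{equation}
so $g\neq0$. Differentiating (\ref{system}) we get $\ddot\xi=(S-2\lambda\eta^2)\dot\xi-2g\eta^2S$. Using (\ref{crit}) twice,
\begin{align*}
\ddot S&=6\lambda\dot\xi^2+2g\ddot\xi-4\lambda\eta^2S^2\\
&=6\lambda\dot\xi^2-2\lambda\eta^2S^2-4\lambda^2\eta^4S-4g^2\eta^2S\\
&=-2\eta^2S\left[\lambda S\,\frac{g^2-3\lambda^2\eta^2}{g^2}+2\lambda^2\eta^2+2g^2\right].
\end{align*}
If $\alpha>1$, then $\lambda>0$ and the first term in the bracket is positive by (\ref{ident}). If $\alpha<1$, then $\lambda S<0$ and the fraction is at most $1$, so the first term is at least $\lambda S$. By (\ref{barrier}) and (\ref{crit}), $\lambda\eta^2S=g\dot\xi>-2g^2\eta^2$, that is $\lambda S>-2g^2$. In both cases the bracket is positive.

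\smallskip
To conclude, let $\tau_1<\tau_3$ with $S(\tau_1)>0$ and $S(\tau_3)>0$. By Step 1, $S$ stays negative after any zero, so $S>0$ on $[\tau_1,\tau_3]$. By Step 3 it has no local minimum inside this interval. Hence $S\ge\min(S(\tau_1),S(\tau_3))$ on $[\tau_1,\tau_3]$.
\end{proof}

We now return to $V_{a,b}$. The proof of the second part of the next lemma follows the argument of \cite[Section 2.2]{SimonPower}.

\begin{lem}\label{positive}
Let $(a,b)\in D$. If $1/2<a<1$, then $(s_{a,b})_+$ is quasi-concave. If $a\le1/2$ or $a=1$, then $(s_{a,b})_+$ is non-decreasing.
\end{lem}
\begin{proof}
Let $1/2<a<1$. For $b\notin\{a,1\}$ the claim follows from Lemmas \ref{repr} and \ref{key} and from Lemma \ref{smooth}, applied with every $c\ge0$. Note that $q'$ is integrable because the score of $q$ is bounded. The two remaining values of $b$ are obtained by passing to the limit, using Lemma \ref{basic}.

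Now let $a\le1/2$ or $a=1$. If $b=1$, then $a\le 1/2$ and Lemma \ref{msu} applies. Suppose that $b<1$. Then $V_{a,b}\eqd\log Z_a+V_{1,b}$, and Lemma \ref{repr} for the pair $(1,b)$ gives
\begin{equation}\label{split}
V_{a,b}\eqd W(\Theta)+\left(\log Z_a+\frac{1-b}{b}\log\mathcal E\right),
\end{equation}
where, for $u\in(0,\pi)$,
\[
bW(bu)=\log\sin u-b\log\sin(bu)-(1-b)\log\sin((1-b)u).
\]
Euler's product gives $\log(u^{-1}\sin u)=-\sum_{n\ge1}d_nu^{2n}$ with $d_n>0$. Thus, up to an additive constant,
\[
bW(bu)=-\sum_{n\ge1}d_n\left(1-b^{2n+1}-(1-b)^{2n+1}\right)u^{2n},
\]
so $W$ is decreasing and concave. The density $q$ of $W(\Theta)$ is therefore non-decreasing on $(-\infty,W(0+))$ and vanishes to the right of this interval. For $c\ge0$ the function $e^{ct}q(t)$ has the same property and is integrable.

The variable in brackets in (\ref{split}) has a log-concave density $k$, by Lemma \ref{msu} and the fact that convolution preserves log-concavity. By Ibragimov's theorem \cite{Ibragimov}, the convolution of a unimodal density with a log-concave density is unimodal. Apply it to $e^{ct}q(t)$ and $e^{ct}k(t)1_{[-n,n]}(t)$, suitably normalised, and let $n\to\infty$. We find that $e^{ct}p_{a,b}(t)$ is quasi-concave for every $c\ge0$. Hence $c-s_{a,b}$ never passes from negative to positive values, which means that $(s_{a,b})_+$ is non-decreasing.
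\end{proof}

Together with the symmetry (\ref{dual}) this describes the whole log-log plot of the density.

\begin{theorem}\label{density}
Let $X$ be a strictly $\alpha$-stable random variable as in (\ref{char}), with $\rho>0$. There are $0\le y_-<y_0\le\infty$ such that $h_0$ is strictly decreasing on $(0,y_-)$, strictly increasing on $(y_-,y_0)$ and strictly decreasing on $(y_0,\infty)$. Moreover,
\[
y_->0\iff\tfrac12<\rho<1,\qquad\qquad y_0<\infty\iff\tfrac12<\alpha\rho<1.
\]
The limit of $h_0$ at $0$ is $-1$ if $\rho<1$ and $-\infty$ if $\rho=1$. Its limit at $\infty$ is $\alpha$ if $\alpha\rho<1$ and $+\infty$ if $\alpha\rho=1$.
\end{theorem}
\begin{proof}
Let $(a,b)\in D$ and write $p=p_{a,b}$, $s=s_{a,b}$. The function $s$ is analytic and not constant, so it is not constant on any interval. By Lemma \ref{positive} and (\ref{dual}), both $\{s>0\}$ and $\{s<0\}$ are intervals. Since $p$ is positive and integrable, there is $m\in\R$ with $\{s<0\}=(-\infty,m)$ and $\{s>0\}=(m,\infty)$. On $[m,\infty)$ the function $s$ is quasi-concave and starts from $0$. So it is either strictly increasing there, or strictly increasing up to some point and strictly decreasing afterwards.

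If $a\le1/2$ or $a=1$, the first case occurs by Lemma \ref{positive}. If $1/2<a<1$, then $c_1>0$ and $c_2>0$ in (\ref{expansion}), so $at+\log p(t)$ tends to $\log c_1$ strictly from above. A concave function with a finite limit at $+\infty$ is non-decreasing, so $\log p$ is not concave on $(m,\infty)$. Hence the second case occurs.

In both cases $s$ has a limit at $+\infty$, which must equal the limit of $-t^{-1}\log p(t)$. By (\ref{expansion}) it is $a$ for $a<1$. For $a=1$ all $c_n$ vanish and the limit is infinite. The behaviour of $s$ on $(-\infty,m]$ follows from (\ref{dual}), with $b$ in place of $a$. It remains to take $(a,b)=(\alpha\rho,\rho)$ and use (\ref{dictionary}).
\end{proof}

By a mode of a density on $(0,\infty)$ we mean a point of local maximum, and we count $0$ as a mode if the density is decreasing near $0$. For $\rho=1$ the next statement is the conjecture made in \cite[Section 1]{SimonPower}.

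\begin{coro}\label{powers}
For $r\neq0$ the density of $(X^+)^r$ has exactly two modes if
\[
\tfrac12<\alpha\rho<1\ \text{ and }\ -h_0(y_0)<r<-\alpha,
\]
or if
\[
\tfrac12<\rho<1\ \text{ and }\ 1<r<-h_0(y_-).
\]
One of these two modes is $0$. In all other cases the density is unimodal.
\end{coro}
\begin{proof}
At the point $y^r$ the density is proportional to $y^{1-r}f(y)$. The derivative of this function in $y$ has the sign of $-r-h_0(y)$. By Theorem \ref{density} the successive signs are $(+,-,+)$ in the first case and $(-,+,-)$ in the second. The origin corresponds to $y=\infty$ in the first case and to $y=0$ in the second, so each time we get one mode at $0$ and one in $(0,\infty)$. In the other cases the signs are $(+,-)$, or there is no change of sign.
\end{proof}

The symmetric case of Theorem \ref{density} holds in every dimension.

\begin{coro}\label{isotropic}
Let $f_n(|x|)$ be the density on $\R^n$ with characteristic function $\exp(-|t|^\alpha)$, where $0<\alpha<2$. If $\alpha\le1$, then $\log f_n(r)$ is a concave function of $\log r$. If $\alpha>1$, it is strictly concave up to some point and strictly convex afterwards.
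\end{coro}
\begin{proof}
Let $a=\alpha/2$. By subordination, a vector $Y$ with this density satisfies $|Y|^2\eqd4Z_a\mathcal G$, where $\mathcal G$ is gamma with shape $n/2$ and scale $1$. The density $p$ of $V_{a,1}+\log\mathcal G$ at $t=\log(r^2/4)$ is proportional to $r^nf_n(r)$, so it suffices to consider $\log p$. For $\alpha\le1$ it is concave by Lemma \ref{msu}.

For $\alpha>1$ the score $s_{a,1}$ is quasi-concave on $\R$ by Theorem \ref{density}. The derivative $p_{a,1}'$ is integrable, as $p_{a,1}$ is bounded and unimodal. By Lemma \ref{smooth} the score of $p$ is quasi-concave. It is analytic, by the exponential decay of (\ref{mellin}), and it is not non-increasing because $p$ is integrable. By (\ref{expansion}),
\[
p(t)=c_1e^{-at}\,\E\mathcal G^a+c_2e^{-2at}\,\E\mathcal G^{2a}+O(e^{-5at/2})
\]
with $c_1,c_2>0$. As in the proof of Theorem \ref{density}, the score is not increasing either. So it is first strictly increasing and then strictly decreasing.
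\end{proof}

\subsection{Tails}

We can now answer the question asked in the introduction.

\begin{theorem}\label{tail}
Let $X$ be a strictly $\alpha$-stable random variable as in (\ref{char}), with $\rho>0$, and let $j\in\{1,2\}$. Then $h_j(0+)=0$ and the following hold.
\begin{itemize}
\item[(i)] If $\alpha\rho\le1/2$ or $\alpha\rho=1$, then $h_j'>0$ on $(0,\infty)$. The limit of $h_j$ at $\infty$ is $\alpha$ in the first case and $+\infty$ in the second.
\item[(ii)] If $1/2<\alpha\rho<1$, then there is $y_j\in(0,\infty)$ such that $h_j'>0$ on $(0,y_j)$ and $h_j'<0$ on $(y_j,\infty)$. The limit of $h_j$ at $\infty$ is $\alpha$, and
\[
y_2<y_1<y_0,\qquad\alpha<h_2(y_2)<h_1(y_1)<h_0(y_0).
\]
\end{itemize}
In particular, $\log\P(X>y)$ is a strictly concave function of $\log y$ in case (i). In case (ii) it is strictly concave for $y<y_1$ and strictly convex for $y>y_1$.
\end{theorem}
\begin{proof}
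Let $V=V_{\alpha\rho,\rho}$ and let $p$ be its density. Put
\[
\Phi_1(t)=\P(V>t)=\int_t^\infty p(u)\,du,\qquad\Phi_2(t)=\E(V-t)_+=\int_t^\infty\Phi_1(u)\,du.
\]
By (\ref{factor}), the score of $\Phi_j$ at $t$ equals $\rho\,h_j(e^{\rho t})$. As $t\to-\infty$ we have $p\to0$, $\Phi_1\to1$ and $\Phi_2\to\infty$, so both scores tend to $0$. By Theorem \ref{density} we may apply Lemma \ref{glaser} to $p$, which gives the claims about $h_1$. We then apply it to $\Phi_1$, with $m=-\infty$, which gives the claims about $h_2$.
\end{proof}

We call $y_1$ the \emph{turning point} of the tail. For the two families considered in \cite{BLM} we obtain the following, since $\alpha\rho=\alpha/2$ in the symmetric case, while for $\beta=1$ we have $\alpha\rho=\alpha$ if $\alpha<1$ and $\alpha\rho=\alpha-1$ if $\alpha>1$.

\begin{coro}
The tail of a symmetric $\alpha$-stable variable has a turning point if and only if $\alpha\in(1,2)$. For $\alpha\neq1$, the right tail of a strictly $\alpha$-stable variable with $\beta=1$ has a turning point if and only if $\alpha\in(\frac12,1)\cup(\frac32,2)$.
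\end{coro}

\begin{rem}
The derivative of $y^\alpha\P(X>y)$ has the sign of $\alpha-h_1(y)$. Hence for $\alpha\rho\le1/2$ the tail stays strictly below its asymptote $K_{\alpha,\rho}y^{-\alpha}$ for all $y>0$. For $1/2<\alpha\rho<1$ the function $y^\alpha\P(X>y)$ increases from $0$ and then decreases to $K_{\alpha,\rho}$, so the tail crosses its asymptote exactly once.
\end{rem}

\begin{rem}\label{shift}
Strict stability cannot be dropped. Let $\alpha>1$, $1/2<\alpha\rho<1$ and $\mu>0$. The local exponent of the tail of $X-\mu$ is $y\,h_1(y+\mu)/(y+\mu)$. It starts from $0$, and for small $\mu$ it exceeds $\alpha$ at $y=y_1-\mu$. By (\ref{expansion}) we have $h_1(y)=\alpha+O(y^{-\alpha})$, so this exponent equals $\alpha-\alpha\mu/y+o(1/y)$ at infinity. It tends to $\alpha$ from below, and therefore has at least two local extrema.
\end{rem}

\section{Results for limiting values of the parameters}

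By Theorem \ref{tail}, the turning point can be located from three values of $h_1$:
\begin{equation}\label{three}
\text{if }y'<y<y''\text{ and }h_1(y)>\max\left(h_1(y'),h_1(y'')\right),\text{ then }y'<y_1<y''.
\end{equation}
It is therefore enough to approximate $h_1$ in a suitable window.

\subsection{The case $\alpha\to2$}

Fix $\beta\in(-1,1]$ and put $\eps=2-\alpha$ and $\delta=1-\alpha\rho$. Then
\[
\omega=-\arctan\left(\beta\tan\frac{\pi\eps}{2}\right),\qquad|\omega|\le\frac{\pi\eps}{2},\qquad\delta=\frac\eps2-\frac\omega\pi\sim\frac{(1+\beta)\eps}{2}.
\]
Let $G$ be the tail of the normal distribution with mean $0$ and variance $2$, and let $\gamma=-G'$. The following approximation is of the kind obtained in \cite{NS,Matsui}. We prove the version that we need.

\begin{lem}\label{approx}
Uniformly in $0<\eps\le1/2$ and $y\ge2$,
\begin{align*}
\P(X>y)&=G(y)+\delta y^{-2}+O\left(\eps y^{-4}\log y+\eps^2\right),\\
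f(y)&=\gamma(y)+O\left(\eps y^{-3}\log y+\eps^2\right).
\end{align*}
\end{lem}
\begin{proof}
For $t>0$ the characteristic function is $\exp(-t^2e^{-z(t)})$, where $z(t)=\eps\log t+i\omega$. For $u\in[0,1]$ put $\psi=t^2e^{-uz(t)}$. The second derivative of $e^{-\psi}$ in $u$ is $z(t)^2(\psi^2-\psi)e^{-\psi}$. Here $|\psi|$ lies between $t^{3/2}$ and $t^2$, and $\re\psi\ge|\psi|/\sqrt2$. Taylor's formula gives
\[
\E\exp(itX)=e^{-t^2}\left(1+t^2z(t)\right)+O\left(\eps^2r(t)\right),
\]
with a fixed function $r$ such that $(1+1/t)r(t)$ is integrable on $(0,\infty)$. By Fourier inversion,
\[
\P(X>y)-G(y)=\frac{\im J_1}{\pi}+O(\eps^2),\qquad f(y)-\gamma(y)=\frac{\re J_2}{\pi}+O(\eps^2),
\]
where $J_k=\int_0^\infty e^{-ity}t^kz(t)e^{-t^2}dt$. Turn the path of integration to the ray $\arg t=-\pi/8$. On this ray $|e^{-ity}|=e^{-y|t|\sin(\pi/8)}$, $|e^{-t^2}|\le1$ and $|e^{-t^2}-1|\le|t|^2$. Hence $J_2=O(\eps y^{-3}\log y)$, and the factor $e^{-t^2}$ can be removed from $J_1$ at the cost of $O(\eps y^{-4}\log y)$. After removing it we turn the path further, to $t=-ix$ with $x>0$, and obtain
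\[
-\int_0^\infty e^{-xy}x\left(\eps\log x-i\pi\delta\right)dx.
\]
The imaginary part of this expression is $\pi\delta y^{-2}$.
\end{proof}

\begin{theorem}\label{two}
Let $X$ be as in (\ref{char}), with fixed skewness $\beta\in(-1,1]$, and let
\[
L=\log\frac{2}{(1+\beta)(2-\alpha)}.
\]
As $\alpha\to2$, the turning point satisfies
\begin{align*}
y_1^2&=4L-2\log\frac{\pi L}{4}+o(1),\\
h_1(y_1)&=2L-\log\frac{\pi L}{4}-1+o(1),\\
\P(X>y_1)&\sim\frac{(1+\beta)(2-\alpha)}{8}.
\end{align*}
\end{theorem}
\begin{proof}
For small $\eps$ we have $0<\delta<1/2$, so $y_1$ exists. Recall that, as $y\to\infty$,
\[
G(y)\sim\frac{e^{-y^2/4}}{\sqrt\pi\,y},\qquad\frac{y\gamma(y)}{G(y)}=\frac{y^2}{2}+1+O(y^{-2}).
\]
Define $\hat y$ by $G(\hat y)=\delta/4$. Since $\log(1/\delta)=L+o(1)$, the first formula gives
\[
\hat y^2=4L-2\log\frac{\pi L}{4}+o(1).
\]
Let $y=\sqrt{\hat y^2+4x}$ with $x\in[-1,1]$. Uniformly in $x$ we have $G(y)\sim\delta e^{-x}/4$ and $\gamma(y)\sim yG(y)/2$. Also $\eps=O(\delta)$ and $\eps=o(y^{-2})$. Lemma \ref{approx} yields
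\[
\frac{\P(X>y)}{G(y)}=1+\frac{4e^x+o(1)}{y^2},\qquad\frac{f(y)}{\gamma(y)}=1+o(y^{-2}).
\]
Therefore, uniformly in $x\in[-1,1]$,
\[
h_1(y)=\frac{\hat y^2}{2}+1+2x-2e^x+o(1).
\]
The function $2x-2e^x$ has a strict maximum at $0$. By (\ref{three}), the point $y_1$ corresponds to a value of $x$ which tends to $0$. Thus $y_1^2=\hat y^2+o(1)$, $h_1(y_1)=\hat y^2/2-1+o(1)$ and $\P(X>y_1)\sim\delta/4$.
\end{proof}

\begin{rem}\label{norm}
The L\'evy density of $\kappa X$ equals $x^{-1-\alpha}$ for $x>0$ when $\kappa^\alpha K_{\alpha,\rho}=1/\alpha$. By (\ref{pareto}) this gives $\kappa^2\sim\kappa^\alpha\sim1/(2\delta)$. So in the normalisation of \cite{BLM} the turning point is
\[
\kappa y_1\sim\frac{2}{\sqrt{1+\beta}}\sqrt{\frac{1}{2-\alpha}\log\frac{1}{2-\alpha}}.
\]
The constant in front of (\ref{blm}) is $2$ in the symmetric case and $\sqrt2$ in the totally asymmetric case.
\end{rem}

\subsection{The case $\alpha\rho\to1/2$}

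At the threshold $\alpha\rho=1/2$ the turning point disappears by escaping to infinity.

\begin{theorem}\label{half}
Let $X$ be as in (\ref{char}). As $\alpha\rho\downarrow1/2$, uniformly over the admissible pairs $(\alpha,\rho)$,
\[
y_1^{-\alpha}\sim\frac{3\,\Gamma(2\alpha)}{2\,\Gamma(3\alpha)}\,|\cos(\pi\alpha\rho)|,\qquad h_1(y_1)-\alpha\sim\frac{3\alpha\,\Gamma(2\alpha)^2}{4\,\Gamma(\alpha)\Gamma(3\alpha)}\cos^2(\pi\alpha\rho).
\]
\end{theorem}
\begin{proof}
We may assume that $(\alpha\rho,\rho)$ lies in the compact subset $[\frac12,\frac34]\times[\frac14,1]$ of $D$. Put $u=y^{-\alpha}$. By (\ref{dictionary}) and (\ref{expansion}) with $N=3$, and by integration,
\begin{align*}
yf(y)&=\alpha K_{\alpha,\rho}\,u\left(1+2ku+3lu^2+O(u^{5/2})\right),\\
\P(X>y)&=K_{\alpha,\rho}\,u\left(1+ku+lu^2+O(u^{5/2})\right),
\end{align*}
where
\[
k=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)}|\cos(\pi\alpha\rho)|,\qquad l=\frac{\Gamma(3\alpha)\sin(3\pi\alpha\rho)}{6\,\Gamma(\alpha)\sin(\pi\alpha\rho)}.
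\]
We have $k\to0$ and $2l=-M+o(1)$, where $M=\Gamma(3\alpha)/(3\Gamma(\alpha))$ is bounded away from $0$ and $\infty$. Taking $u=kx/M$ with $x\in[\frac14,1]$ we get, uniformly,
\[
\frac{h_1(y)}{\alpha}-1=ku+(2l-k^2)u^2+O(u^{5/2})=\frac{k^2}{M}\left(x-x^2+o(1)\right).
\]
By (\ref{three}), the turning point corresponds to $x=\frac12+o(1)$. Hence $y_1^{-\alpha}\sim k/(2M)$ and $h_1(y_1)-\alpha\sim\alpha k^2/(4M)$.
\end{proof}

For symmetric laws the two limits give the turning point up to universal constants.

\begin{coro}
There is a universal constant $C$ such that, for all $\alpha\in(1,2)$, the turning point of the law with characteristic function $\exp(-|t|^\alpha)$ satisfies
\[
\frac1C\le y_1\left(\frac{1}{\alpha-1}+\sqrt{\log\frac{1}{2-\alpha}}\right)^{-1}\le C.
\]
\end{coro}
\begin{proof}
By Theorem \ref{half}, $y_1\sim8/(3\pi(\alpha-1))$ as $\alpha\to1$. By Theorem \ref{two}, $y_1\sim2\sqrt{\log(1/(2-\alpha))}$ as $\alpha\to2$. For fixed $y$ the value $h_1(y)$ is continuous in $\alpha$, so (\ref{three}) shows that $y_1$ is continuous in $\alpha\in(1,2)$.
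\end{proof}

\subsection{Totally asymmetric case with $\alpha\uparrow1$}

For $\rho=1$ and $\alpha\in(\frac12,1)$ let $R(\alpha)=h_0(y_0)$. Simon \cite{SimonPower} proved that $(1-\alpha)R(\alpha)$ lies in $[\frac14,1]$ and suggested that it has a limit as $\alpha\to1$. Theorem \ref{density} allows us to identify this limit. Let $\ell$ be the Landau density, that is the totally asymmetric $1$-stable density with characteristic function $\exp(-\pi|t|/2-it\log|t|)$. It is smooth and positive on $\R$, and its right tail decays like a power.

\begin{theorem}
The score of $\ell$ attains its maximum, and
\[
\lim_{\alpha\uparrow1}(1-\alpha)R(\alpha)=\max_{x\in\R}\left(-\frac{\ell'(x)}{\ell(x)}\right).
\]
\end{theorem}
\begin{proof}
Put $\Lambda_\alpha=\frac{\alpha}{1-\alpha}\log Z_\alpha-\log(1-\alpha)$. For $z=-it$ with $t\neq0$, Stirling's formula gives
\[
\E\exp(it\Lambda_\alpha)=(1-\alpha)^z\,\frac{\Gamma(1+z/(1-\alpha))}{\Gamma(1+\alpha z/(1-\alpha))}\longrightarrow z^z,
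\]
and $z^z$ is the characteristic function of $\ell$. By (\ref{kanter}), $\Lambda_\alpha$ has $-\log\mathcal E$ as an independent summand, so these functions are bounded in modulus by $|\Gamma(1-it)|$, which decays exponentially. Thus the density of $\Lambda_\alpha$ and its derivative converge uniformly to $\ell$ and $\ell'$. The score $s_\alpha$ of this density converges locally uniformly to the score $s$ of $\ell$.

By Theorem \ref{density}, $s_\alpha$ is first increasing and then decreasing, with maximum $(1-\alpha)R(\alpha)/\alpha$. Since $\ell$ is positive and integrable, there are $x_1<x_2$ with $s(x_1)<0<s(x_2)$. Since $\ell$ does not decay exponentially at $+\infty$, there is $x_3>x_2$ with $s(x_3)<s(x_2)$. For $\alpha$ close to $1$ the same inequalities hold for $s_\alpha$, so $s_\alpha$ attains its maximum in $[x_1,x_3]$. Consequently $\max_\R s_\alpha\to\max_{[x_1,x_3]}s$. By pointwise convergence this limit bounds $s$ on the whole line.
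\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM}
W.~M. Bednorz, R.~M. {\L}ochowski and R. Martynek.
\newblock On tails of symmetric and totally asymmetric $\alpha$-stable distributions.
\newblock arXiv preprint, 2018.

\bibitem{CMS}
J.~M. Chambers, C.~L. Mallows and B.~W. Stuck.
\newblock A method for simulating stable random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 71:340--344, 1976.

\bibitem{FN}
H. Fofack and J.~P. Nolan.
\newblock Tail behavior, modes and other characteristics of stable distributions.
\newblock {\em Extremes}, 2:39--58, 1999.

\bibitem{Glaser}
R.~E. Glaser.
\newblock Bathtub and related failure rate characterizations.
\newblock {\em J. Amer. Statist. Assoc.}, 75:667--672, 1980.

\bibitem{Ibragimov}
I.~A. Ibragimov.
\newblock On the composition of unimodal distributions.
\newblock {\em Theory Probab. Appl.}, 1:255--260, 1956.

\bibitem{Kanter}
M. Kanter.
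\newblock Stable densities under change of scale and total variation inequalities.
\newblock {\em Ann. Probab.}, 3:697--707, 1975.

\bibitem{Karlin}
S. Karlin.
\newblock {\em Total Positivity. Vol. I}.
\newblock Stanford University Press, Stanford, 1968.

\bibitem{Kwasnicki}
M. Kwa\'snicki.
\newblock A new class of bell-shaped functions.
\newblock {\em Trans. Amer. Math. Soc.}, 373:2255--2280, 2020.

\bibitem{LRW}
X. Liu, C. Ren and M. Wu.
\newblock The non-Gaussian to Gaussian transition: pointwise heat kernel estimates and optimal convergence rates.
\newblock {\em arXiv:2603.14502}, 2026.

\bibitem{Matsui}
M. Matsui.
\newblock Fisher information matrix of general stable distributions close to the normal distribution.
\newblock {\em Math. Methods Statist.}, 14:224--251, 2005.

\bibitem{McCulloch}
J.~H. McCulloch.
\newblock Measuring tail thickness to estimate the stable index $\alpha$: a critique.
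\newblock {\em J. Bus. Econom. Statist.}, 15:74--81, 1997.

\bibitem{NS}
A.~V. Nagaev and S.~M. Shkol'nik.
\newblock Some properties of symmetric stable distributions close to the normal distribution.
\newblock {\em Theory Probab. Appl.}, 33:139--144, 1988.

\bibitem{SimonMSU}
T. Simon.
\newblock Multiplicative strong unimodality for positive stable laws.
\newblock {\em Proc. Amer. Math. Soc.}, 139:2587--2595, 2011. arXiv:1002.4977.

\bibitem{SimonPower}
T. Simon.
\newblock On the unimodality of power transformations of positive stable densities.
\newblock {\em Math. Nachr.}, 285:497--506, 2012. arXiv:1002.3813.

\bibitem{Weron}
R. Weron.
\newblock Levy-stable distributions revisited: tail index $>2$ does not exclude the Levy-stable regime.
\newblock {\em Internat. J. Modern Phys. C}, 12:209--223, 2001.

\bibitem{Yamazato}
M. Yamazato.
\newblock Unimodality of infinitely divisible distribution functions of class $L$.
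\newblock {\em Ann. Probab.}, 6:523--531, 1978.

\bibitem{Zolotarev}
V.~M. Zolotarev.
\newblock {\em One-dimensional Stable Distributions}.
\newblock American Mathematical Society, Providence, 1986.

\end{thebibliography}

\end{document}
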